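\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\unif}{\mathrm{unif}}
\newcommand{\Pois}{\mathrm{Poi}}
\newcommand{\Multi}{\mathrm{Mult}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Prp}[1]{\Pr\left[#1\right]}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\exsub}[2]{\mathbb{E}_{#1}\left[#2\right]}

\title{A Short Proof of the Sharp Lower Bound for Multinomial Uniformity Testing via Subsampling and Four Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
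We consider testing whether $n$ samples over $N$ categories come from the uniform distribution or from one at $\ell_p$ distance at least $\epsilon$ from it. The main theorem of Kipnis \cite{KipnisMult} states that the minimax risk is asymptotically at least $2\Phi(-u^*/2)$ when $N=o(n^2)$, $n=O(N)$, and $\epsilon^2nN^{3/2-2/p}/\sqrt2\to u^*\in(0,\infty)$. Its proof rests on a conditional central limit theorem. We give a short, self-contained proof that needs no conditional or local limit theorem. Subsampling a slightly larger Poisson sample reduces the problem to a likelihood ratio with independent factors. One identity then gives the first four moments of a factor, and these determine the limiting risk. The argument covers every $p\in(0,\infty]$, and it requires only $N\to\infty$ in place of $n=O(N)$.
\end{abstract}

\section{Problem setup}
\label{sec:setup}

We keep the notation of \cite{KipnisMult}. A sample of size $n$ is drawn from a probability vector $\bq=(q_1,\ldots,q_N)$, and $O_i$ records how often category $i$ occurs:
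\[
H(\bq)\,:\,(O_1,\ldots,O_N)\sim\Multi(n,\bq).
\]
Under the null hypothesis, $\bq$ equals $\bq_{\unif}:=(1/N,\ldots,1/N)$. Under the alternative, it lies in
\[
A_N(\epsilon,p):=\left\{\bq\in[0,1]^N\,:\,\|\bq\|_1=1,\ \|\bq-\bq_{\unif}\|_p\ge\epsilon\right\},
\]
where $\epsilon>0$, and $p\in(0,\infty]$ is fixed, with $1/\infty:=0$.

A test $\psi$ looks at the counts and returns $1$ (reject) or $0$ (accept). Its risk and the minimax risk are
\begin{align}
\label{eq:risk}
R(\psi):=\Prp{\psi=1\mid H(\bq_{\unif})}+\sup_{\bq\in A_N(\epsilon,p)}\Prp{\psi=0\mid H(\bq)},
\qquad R^*:=\inf_\psi R(\psi).
\end{align}
We allow randomized tests. This can only decrease $R^*$, so our lower bound also holds when the infimum is restricted to deterministic tests, as it is in \cite{KipnisMult}.

\section{Main results}
\label{sec:main-results}

Let $N=N_n$ and $\epsilon=\epsilon_n$, and take all limits as $n\to\infty$. Write $\Phi$ for the standard normal distribution function and
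\begin{align}
\label{eq:snr}
u_n:=\frac{\epsilon^2\,n\,N^{3/2-2/p}}{\sqrt2}
\end{align}
for the signal-to-noise ratio.

For $p=1$, Paninski \cite{Paninski} located the transition from impossible to consistent testing at $u_n\asymp1$; see \cite{BalakrishnanWasserman,ChhorCarpentier} for general null hypotheses and for $p\in[1,2]$. At the level of constants, Ermakov \cite{Ermakov} proved that chi-squared tests are asymptotically minimax against $\ell_2$ alternatives when $N=o(n^2)$; see also \cite[Ch.~1]{IngsterSuslina}. Kipnis \cite{KipnisPois} found the limiting risk under Poisson sampling for $p\le2$. The multinomial lower bound below is \cite[Thm.~2.1]{KipnisMult}, without the assumption $n=O(N)$ made there.

\begin{thm}
\label{thm:main}
If $N\to\infty$, $N=o(n^2)$, and $u_n\to u^*\in(0,\infty)$, then
\[
\liminf_{n\to\infty}R^*\ge2\Phi(-u^*/2).
\]
\end{thm}

As in \cite{KipnisMult}, the Poisson upper bound of \cite{KipnisPois} shows that the constant is exact for $p\le2$. That bound plays no part in the proof of Theorem~\ref{thm:main}.

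\begin{cor}
\label{cor:main}
If in addition $p\le2$, then the risk $R^*$ of \eqref{eq:risk} converges to $2\Phi(-u^*/2)$.
\end{cor}

The argument in \cite{KipnisMult} conditions a Poisson mixture on having total count exactly $n$, an event of vanishing probability. It replaces the likelihood ratio by a quadratic statistic, and shows by Fourier inversion that this statistic is conditionally asymptotically normal under both hypotheses. We ask only that the total count be \emph{at least} $n$, which has probability tending to one once the Poisson rates are slightly increased. It then suffices to study independent counts under the null hypothesis, and the following statement does this.

\begin{thm}
\label{thm:lognormal}
Let $N\to\infty$, and let $\lambda=\lambda_n>0$ and $s=s_n\in(0,1)$ satisfy
\begin{align}
\label{eq:regime}
s\to0,\qquad \lambda s^2\sqrt{N/2}\to\sigma\in(0,\infty).
\end{align}
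For independent $\tilde O_1,\ldots,\tilde O_N\sim\Pois(\lambda)$, set
\begin{align}
\label{eq:LR}
\tilde L:=\prod_{i=1}^Ng(\tilde O_i),\qquad
g(m):=\tfrac12e^{-\lambda s}(1+s)^m+\tfrac12e^{\lambda s}(1-s)^m.
\end{align}
Then $\log\tilde L$ converges in distribution to $\Ncal(-\sigma^2/2,\sigma^2)$.
\end{thm}

The proofs of both theorems use only Chebyshev's inequality, the Cauchy--Schwarz inequality, Taylor's formula, and L\'evy's continuity theorem. We neither use nor reprove the conditional central limit theorem for general weights in \cite[Thm.~2.3]{KipnisMult}.

The ingredients have well-known precedents. Priors with random signs go back to Ingster (see \cite{IngsterSuslina}) and Paninski \cite{Paninski}. Up to a rescaling, our prior and the function $g$ are those of \cite{KipnisMult,KipnisPois}, and \cite[Thm.~6]{KipnisPois} derives the corresponding Poisson lower bound through asymptotic normality of statistics linear in the histogram. Transferring a lower bound from Poisson sampling, by normalizing a random rate vector and discarding surplus observations, is a standard device for rates of convergence \cite{WuYang,JiaoEtAl}; see \cite[App.~D]{DGPP} for uniformity testing. The passage from many factors close to one to a log-normal product is classical in Le Cam's theory (cf.\ \cite[Ch.~7]{vanderVaart}). What this note adds is the observation that the standard transfer preserves the sharp constant here, together with the moment computation of Lemma~\ref{lem:moments}, which treats all sizes of $n/N$ at once.

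\section{Preliminaries}
\label{sec:preliminaries}

This section defines the prior and states two lemmas, which are proved in Section~\ref{sec:lemmas}.

\subsection{The Poisson mixture model}
\label{sec:model}

Assume the hypotheses of Theorem~\ref{thm:main}. Fix a constant $c>1$, which will decrease to $1$ at the very end, and put
\begin{align}
\label{eq:parameters}
\lambda:=\frac{cn}{N},\qquad s:=c\,\epsilon N^{1-1/p},\qquad\sigma:=c^3u^*.
\end{align}
By \eqref{eq:snr}, we have $s^2=c^2u_n\sqrt{2N}/n\to0$ and $\lambda s^2\sqrt{N/2}=c^3u_n\to\sigma$. Thus \eqref{eq:regime} holds, and we take $n$ large enough that $s<1$.

Let $\theta_1,\ldots,\theta_N$ be independent uniform signs. Consider two laws for a vector of counts:
\begin{align*}
\tilde H_0\,&:\,\tilde O_i\sim\Pois(\lambda)&&\text{independently},\\
\tilde H_1\,&:\,\tilde O_i\sim\Pois\bigl(\lambda(1+s\theta_i)\bigr)&&\text{independently given }\theta.
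\end{align*}
We write $\mathbb E_0$ and $\mathbb E_1$ for the corresponding expectations. After averaging over $\theta$, the counts are i.i.d.\ under $\tilde H_1$ as well. The ratio of the $\Pois(\lambda(1\pm s))$ and $\Pois(\lambda)$ probabilities at $m$ is $e^{\mp\lambda s}(1\pm s)^m$. Hence the likelihood ratio of $\tilde H_1$ to $\tilde H_0$ is the product $\tilde L$ of \eqref{eq:LR}.

\subsection{Reduction by subsampling}

The factor $c$ in $\lambda$ supplies at least $n$ observations with high probability. The factor $c$ in $s$ keeps the rates separated from uniformity after they are normalized. Together, these facts give the following bound.

\begin{lem}
\label{lem:reduction}
In the setting of Section~\ref{sec:model},
\[
R^*\ge\exsub{0}{\min\{1,\tilde L\}}-o(1).
\]
\end{lem}

\subsection{Moments of the likelihood ratio}

The next lemma concerns a single factor of $\tilde L$. We will apply it only in degrees up to four.

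\begin{lem}
\label{lem:moments}
In the setting of Theorem~\ref{thm:lognormal}, let $G:=g(\tilde O_1)$. For every fixed polynomial $f$ with complex coefficients,
\[
\exsub{0}{f(G)}=f(1)+\frac{\sigma^2}{2N}f''(1)+o(1/N).
\]
\end{lem}

\section{Proofs of main results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Choose $\lambda$, $s$, and $\sigma$ as in \eqref{eq:parameters}, and let $Z\sim\Ncal(0,1)$. The function $y\mapsto\min\{1,e^y\}$ is bounded and continuous, so Lemma~\ref{lem:reduction} and Theorem~\ref{thm:lognormal} give
\begin{align*}
\liminf_{n\to\infty}R^*
&\ge\ex{\min\{1,e^{\sigma Z-\sigma^2/2}\}}\\
&=\Prp{Z\ge\sigma/2}+\int_{-\infty}^{\sigma/2}\frac{e^{-(z-\sigma)^2/2}}{\sqrt{2\pi}}\,\mathrm dz
=2\Phi(-\sigma/2).
\end{align*}
Here $\sigma=c^3u^*$, while $R^*$ does not depend on $c$. Let $c\downarrow1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lognormal}}

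\begin{proof}
Lemma~\ref{lem:moments} gives $\exsub{0}{(G-1)^2}=O(1/N)$ and $\exsub{0}{(G-1)^4}=o(1/N)$. By the Cauchy--Schwarz inequality,
\begin{align}
\label{eq:third}
\exsub{0}{|G-1|^3}=o(1/N).
\end{align}
Fix $t\in\mathbb R$, and let $f$ be the second-order Taylor polynomial of $x^{\ii t}=e^{\ii t\log x}$ at $x=1$. Thus $f(1)=1$ and $f''(1)=-t^2-\ii t$. There is a constant $C_t$ such that
\[
|x^{\ii t}-f(x)|\le C_t|x-1|^3\qquad\text{for all }x>0.
\]
For $|x-1|\le1/2$ this is Taylor's formula, and elsewhere it holds because $|x^{\ii t}|=1$ and $f$ has degree at most two. Since $G>0$, \eqref{eq:third} yields $\exsub{0}{G^{\ii t}}=\exsub{0}{f(G)}+o(1/N)$. By independence and Lemma~\ref{lem:moments},
\[
\exsub{0}{e^{\ii t\log\tilde L}}
=\left(\exsub{0}{G^{\ii t}}\right)^N
=\left(1-\frac{\sigma^2(t^2+\ii t)}{2N}+o(1/N)\right)^N
\longrightarrow e^{-\ii t\sigma^2/2-\sigma^2t^2/2}.
\]
The limit is the characteristic function of $\Ncal(-\sigma^2/2,\sigma^2)$, so L\'evy's continuity theorem finishes the proof.
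\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
We quote \cite[Cor.~8]{KipnisPois}. Let $p\in(0,2]$, observe independent $\Pois(\nu q_i)$ counts, and test $\bq=\bq_{\unif}$ against all $\bq\in[0,\infty)^N$ with $\|\bq-\bq_{\unif}\|_p\ge\epsilon$. If $N\to\infty$, $N=o(\nu^2)$, and $\epsilon^2\nu N^{3/2-2/p}/\sqrt2\to v\in(0,\infty)$, then the minimax risk tends to $2\Phi(-v/2)$.

Fix $c>1$ and take $\nu=\lfloor n/c\rfloor$, so that $v=u^*/c$. Given the multinomial sample, draw an independent $M\sim\Pois(\nu)$ and keep $\min\{M,n\}$ of the observations, chosen at random. Under $H(\bq)$, the law of the retained counts is within total variation distance $\Prp{M>n}=o(1)$ of that of independent $\Pois(\nu q_i)$ counts. Applying an asymptotically minimax Poisson test to them gives $\limsup R^*\le2\Phi(-u^*/(2c))$. Let $c\downarrow1$ and use Theorem~\ref{thm:main}.
\end{proof}

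\section{Proof of technical lemmas}
\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\begin{proof}
Define the total count, the average sign, and the normalized rates by
\[
S:=\sum_{i=1}^N\tilde O_i,\qquad
\bar\theta:=\frac1N\sum_{i=1}^N\theta_i,\qquad
q_i^\theta:=\frac{1+s\theta_i}{N(1+s\bar\theta)}.
\]
We first show that
\[
\delta_n:=\Prp{S<n\mid\tilde H_1}+\Prp{\bq^\theta\notin A_N(\epsilon,p)}\longrightarrow0.
\]
Under $\tilde H_1$, the total $S$ has mean $cn$ and variance $cn+c^2n^2s^2/N=o(n^2)$. Since $c>1$, the first term tends to zero by Chebyshev's inequality. For the second term, every $i$ satisfies
\begin{align}
\label{eq:separation}
\left|q_i^\theta-\frac1N\right|
=\frac sN\cdot\frac{|\theta_i-\bar\theta|}{1+s\bar\theta}
\ge\epsilon N^{-1/p}\cdot c\,\frac{1-|\bar\theta|}{1+|\bar\theta|}.
\end{align}
Because $\ex{\bar\theta^2}=1/N\to0$ and $c>1$, the right-hand side is at least $\epsilon N^{-1/p}$ with probability tending to one. On that event, $\|\bq^\theta-\bq_{\unif}\|_p\ge\epsilon$. Thus $\delta_n\to0$, and in particular $A_N(\epsilon,p)$ is nonempty for large $n$.

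Now let $\psi$ be any test for the multinomial problem, and use it on the Poisson counts as follows. If $S<n$, accept. Otherwise, draw $n$ balls without replacement from an urn holding $\tilde O_i$ balls of each label $i$, and apply $\psi$ to the counts of the drawn labels. Let $\phi=\phi(\tilde O_1,\ldots,\tilde O_N)\in[0,1]$ be the probability that this procedure rejects, given the counts.

Independent Poisson counts, given their total, are multinomial with probabilities proportional to the rates. So, given $\theta$ and any value $S\ge n$, the urn holds $S$ i.i.d.\ labels, and the $n$ drawn labels are i.i.d.\ too. The input to $\psi$ then has law $H(\bq_{\unif})$ under $\tilde H_0$ and law $H(\bq^\theta)$ under $\tilde H_1$. Consequently,
\[
\exsub{0}{\phi}\le\Prp{\psi=1\mid H(\bq_{\unif})},\qquad
\exsub{1}{1-\phi}\le\sup_{\bq\in A_N(\epsilon,p)}\Prp{\psi=0\mid H(\bq)}+\delta_n.
\]
Adding the two inequalities gives
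\[
R(\psi)+\delta_n\ge\exsub{0}{\phi+(1-\phi)\tilde L}\ge\exsub{0}{\min\{1,\tilde L\}}.
\]
Since $\delta_n$ does not depend on $\psi$, the lemma follows.
\end{proof}

\begin{remark}
Some estimate such as \eqref{eq:separation} is needed, because normalization can destroy separation. For example, the rate vector $2\bq_{\unif}$ is at distance $N^{1/p-1}\ge\epsilon$ from $\bq_{\unif}$, yet it normalizes to $\bq_{\unif}$. The proof of \cite[Lem.~3.3]{KipnisMult} assumes that separation is always preserved. The margin $c>1$ makes that assumption unnecessary here.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:moments}}

\begin{proof}
By linearity, it suffices to treat $f(x)=x^k$. We use $k$ independent copies of the sign, just as the usual second moment method uses two (cf.\ \cite{IngsterSuslina}). If $\eta_1,\ldots,\eta_k$ are independent uniform signs, then \eqref{eq:LR} gives
\[
g(m)^k=\ex{e^{-\lambda s\sum_j\eta_j}\Bigl(\prod_{j=1}^k(1+s\eta_j)\Bigr)^m}.
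\]
Average over $m\sim\Pois(\lambda)$, using $\mathbb E_0[z^{\tilde O_1}]=e^{\lambda(z-1)}$. This yields the identity
\[
\exsub{0}{G^k}=\ex{e^D},\qquad
D:=\lambda\Bigl(\prod_{j=1}^k(1+s\eta_j)-1-s\sum_{j=1}^k\eta_j\Bigr)
=\lambda\sum_{|J|\ge2}s^{|J|}\prod_{j\in J}\eta_j,
\]
where $J$ ranges over subsets of $\{1,\ldots,k\}$. The products of signs in the last sum have mean zero and are orthonormal. By \eqref{eq:regime}, $s\to0$ and $N\lambda^2s^4\to2\sigma^2$, so
\[
\ex{D}=0,\qquad
\ex{D^2}=\lambda^2\sum_{j=2}^k\binom kj s^{2j}=\frac{k(k-1)\sigma^2}{N}+o(1/N).
\]
Moreover, $|D|\le2^k\lambda s^2=O(N^{-1/2})$ for all values of the signs. Taylor's formula therefore gives
\[
\ex{e^D}=1+\tfrac12\ex{D^2}+O(N^{-3/2})=1+\frac{\sigma^2}{2N}\,k(k-1)+o(1/N).
\]
This is the claim, as $f(1)=1$ and $f''(1)=k(k-1)$.
\end{proof}

\end{document}
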